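# On the selection of the best nonnegative kernel for circular and toroidal data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a bounded, nonuniform density on the circle or on a torus. We show that the smallest integrated squared error (ISE) attainable with a nonnegative kernel, even one chosen with knowledge of both $f$ and the sample, is almost surely equivalent to the smallest mean integrated squared error (MISE). We then give a thresholded cross-validation rule that selects the whole kernel, with no constraint on its shape. If $\log N_n=o(n^{1/5})$, it asymptotically attains the smallest ISE and MISE, with constant one, among the nonnegative kernels of variation at most $N_n$. For a suitable $N_n$ it does so among all nonnegative kernels, provided the $L^2$ modulus of continuity of $f$ is $O(|\log t|^{-b})$ for some $b>2$. Both exponents are sharp: no estimator has the first property for all such $f$ if $n^{-1/5}\log N_n$ is unbounded, and none has the second if $b<2$.

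KEYWORDS: Circular data; Delta sequence estimators; Kernel selection; Cross-validation.

AMS 2020 SUBJECT CLASSIFICATIONS: 62G07, 62G20, 62H11

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations with unknown density $f$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Circular data, with angles measured in turns, correspond to $d=1$. By a *kernel* we mean any square integrable probability density $\delta$ on $\mathbb T^d$. It defines the delta sequence estimator

$$\hat f_\delta(x)=\frac1n\sum_{i=1}^n\delta(x-X_i),\tag{1}$$

whose errors are $\mathrm{ISE}(\delta)=\|\hat f_\delta-f\|^2$ and $\mathrm{MISE}(\delta)=\mathrm E\,\mathrm{ISE}(\delta)$, where $\|\cdot\|$ is the $L^2$ norm.

On the circle, $\delta$ is usually built from a function on the line and a bandwidth. This gives the standard estimator of Hall, Watson, and Cabrera (1987), the Parzen-Rosenblatt type estimator of Tenreiro (2022), and the wrapped kernel estimator. Tenreiro (2026) proved that the three constructions have equivalent MISE for smooth densities under moment and decay conditions on the kernel. He also proved that the Parzen-Rosenblatt construction is strictly better than the other two for the Cauchy kernel. Thus the bandwidth, the kernel and the construction can all matter. This leads to two questions. How well can the best estimator of the form (1) perform, and can it be found from the data?

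For the bandwidth alone the answer is classical. ISE and MISE are uniformly equivalent over suitable sets of bandwidths (Marron and Härdle, 1986). For Euclidean data, the least-squares cross-validation of Rudemo (1982) and Bowman (1984) asymptotically attains the smallest ISE under boundedness assumptions only (Stone, 1984, following Hall, 1983).

Later results allow the kernel to vary in a structured or small class. Hall and Marron (1988) select its order. Dalelane (2005) and Rigollet (2006) match, with constant one, the best kernel with monotone Fourier transform. Lerasle, Magalhães, and Reynaud-Bouret (2016) treat finite collections. Devroye and Lugosi (2001) and Goldenshluger and Lepski (2011) obtain constants larger than one under complexity conditions on the class. These results do not cover the class (1), whose kernels may be asymmetric, have any number of modes, and have irregular Fourier coefficients.

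In this paper we answer both questions, the second under a logarithmic regularity condition whose exponent cannot be lowered. The main point is that nonnegativity can replace the structural assumptions. To our knowledge, an analogue of Stone's theorem for the class of all nonnegative kernels has not been given before.

Section 2 shows that no choice of kernel, random or not, asymptotically improves on the smallest MISE. Section 3 gives a selector that attains it. Section 4 shows that the exponents in our assumptions are sharp, and Section 5 evaluates the smallest MISE in two cases. Conclusions are drawn in Section 6, and the proofs are deferred to Section 7.

## 2 The optimal delta sequence estimator

Define the variation of a kernel by

$$V(\delta)=\sup_{t\in\mathbb R^d\setminus\{0\}}|t|^{-1}\int|\delta(x+t)-\delta(x)|\,dx .$$

For $d=1$ this is the total variation. For $N\in[1,\infty]$ put

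$$\mathcal K_N=\{\delta:V(\delta)\le N\},\qquad M_n(f,N)=\inf_{\delta\in\mathcal K_N}\mathrm{MISE}(\delta).$$

Thus $\mathcal K_\infty$ is the set of all kernels, and we write $M_n(f)=M_n(f,\infty)$. On the circle, $\mathcal K_N$ contains every unimodal kernel bounded by $N/2$.

The set $\mathcal K_N$ is closed and convex in $L^2$, and for $f\in L^2$

$$\mathrm{MISE}(\delta)=n^{-1}\|\delta\|^2+(1-n^{-1})\|\delta*f\|^2-2\langle\delta*f,f\rangle+\|f\|^2\tag{2}$$

is continuous, strictly convex and coercive. Hence the infimum is attained at a unique kernel $\delta^o$, which depends on $f$, $n$ and $N$.

**Theorem 1.** *Let $f$ be bounded and not uniform, and let $N=N_n\in[1,\infty]$ be arbitrary. There is a constant $C$ such that, for large $n$, with probability at least $1-n^{-5}$,*

$$\mathrm{ISE}(\delta^o)\le(1+Cn^{-1/100})\,M_n(f,N)$$

*and, simultaneously for all $\delta\in\mathcal K_N$,*

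$$\mathrm{ISE}(\delta)\ge(1-Cn^{-1/100})\big\{M_n(f,N)+\|\hat f_\delta-\hat f_{\delta^o}\|^2\big\}.\tag{3}$$

*In particular, $\inf_{\delta\in\mathcal K_\infty}\mathrm{ISE}(\delta)/M_n(f)\to1$ almost surely.*

No smoothness is assumed, and the kernel in (3) may depend on $f$ and on the sample. The inequality also shows that all asymptotically optimal selectors produce, to first order, the same estimate.

Nonnegativity is essential here. The empirical Fourier coefficients are almost surely nonzero, so a signed kernel can turn any finite number of them into the true coefficients. The infimum of the ISE over signed kernels is therefore zero.

## 3 A data-based kernel selector

For $k\in\mathbb Z^d$ let $e_k(x)=e^{2\pi\mathrm i k\cdot x}$, and write

$$\phi_k=\int e_k\delta,\qquad\theta_k=\int e_kf,\qquad\hat\theta_k=\frac1n\sum_{i=1}^ne_k(X_i),\qquad t_k=\frac{n|\hat\theta_k|^2-1}{n-1}.$$

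The usual cross-validation criterion is formally $\|\hat f_\delta\|^2-2\sum_k t_k\operatorname{Re}\phi_k$. It is unsuitable for $\mathcal K_N$. Its second term evaluates $\delta$ at the points $X_i-X_j$, so it rewards thin spikes that have no effect on the estimate.

We therefore discard the frequencies at which the *kernel* has a small coefficient. For $\gamma>0$ define

$$a_k(\delta)=\min\{1,(|\phi_k|/\gamma-1)_+\}\operatorname{Re}\phi_k,\qquad \mathrm{CV}_\gamma(\delta)=\|\hat f_\delta\|^2-2\sum_ka_k(\delta)\,t_k .$$

The sum is finite. Discarding frequencies to stabilise a selector is an idea found in Chiu (1991) and, for circular data, in Tenreiro (2022). There the high frequencies are discarded, whereas here the set changes with the candidate kernel.

Let $\hat\delta$ be a measurable choice that minimises, to within $1/n$,

$$\mathrm{CV}_\gamma(\delta)+\sqrt\gamma\,\frac{\|\delta\|^2}{n}\qquad\text{over }\{\delta\in\mathcal K_N:\|\delta\|\le n\}.\tag{4}$$

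Such a choice exists because the criterion is continuous on a separable set. The estimate $\hat f_{\hat\delta}$ is a probability density of the form (1). We take $N=N_n$ and $\gamma=\gamma_n$ such that

$$\gamma_n\to0\qquad\text{and}\qquad\log N_n+(\log n)^3\le\gamma_n^{15}\,n^{1/5}\quad\text{for large }n.\tag{5}$$

A sequence $\gamma_n$ with these properties exists whenever $\log N_n=o(n^{1/5})$.

**Theorem 2.** *Let $f$ be bounded and not uniform, and assume (5). There is a constant $C$ such that, for large $n$, with probability at least $1-n^{-4}$,*

$$\mathrm{ISE}(\hat\delta)\le(1+C\gamma_n^{1/20})\,M_n(f,N_n).\tag{6}$$

*Consequently, almost surely,*

$$\frac{\mathrm{ISE}(\hat\delta)}{\inf_{\delta\in\mathcal K_{N_n}}\mathrm{ISE}(\delta)}\to1\qquad\text{and}\qquad\frac{\|\hat f_{\hat\delta}-\hat f_{\delta^o}\|^2}{M_n(f,N_n)}\to0,$$

*and moreover $\mathrm E\|\hat f_{\hat\delta}-f\|^2/M_n(f,N_n)\to1$.*

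Since $N_n$ may grow much faster than any power of $n$, very little regularity is needed to remove the bound on the variation. Consider the condition

$$\|f(\cdot+t)-f\|=O\big((\log(1/|t|))^{-b}\big),\quad\text{as }t\to0.\tag{7}$$

It holds for every $b$ if $f$ has Hölder or Sobolev smoothness of any positive order, or is a circular density of bounded variation.

**Theorem 3.** *Take $N_n=\exp(n^{1/5}/\log n)$ and $\gamma_n=(2/\log n)^{1/15}$. If $f$ is bounded, not uniform, and satisfies (7) for some $b>2$, then*

$$\frac{\mathrm{ISE}(\hat\delta)}{\inf_{\delta\in\mathcal K_\infty}\mathrm{ISE}(\delta)}\to1\ \text{ almost surely},\qquad\text{and}\qquad\frac{\mathrm E\|\hat f_{\hat\delta}-f\|^2}{M_n(f)}\to1 .$$

For these densities one estimator, defined without reference to $f$ or $b$, is asymptotically at least as good as every nonnegative delta sequence estimator. This includes the three constructions of Section 1, with any nonnegative kernels and any bandwidths, whether fixed or data-dependent.

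## 4 The limits of kernel selection

The next result applies to all estimators, not only to those of the form (1).

**Theorem 4.** *Let $N_n\in[1,\infty]$ satisfy $\limsup n^{-1/5}\log N_n=\infty$, and let $0<b<2$. For every sequence of estimators $\tilde f_n$ there is a continuous nonuniform density $f$, with $1/2\le f\le3/2$ and satisfying (7), such that*

$$\limsup_{n\to\infty}\mathrm P\big(\|\tilde f_n-f\|^2>C\,M_n(f,N_n)\big)\ge\tfrac12\quad\text{for every }C>0.$$

*In particular, $\limsup\mathrm E\|\tilde f_n-f\|^2/M_n(f,N_n)=\infty$.*

Thus the exponent $1/5$ in Theorem 2 cannot be raised. Taking $N_n=\infty$, the exponent $2$ in Theorem 3 cannot be lowered. Beyond these thresholds even optimality up to a constant factor is impossible.

## 5 The size of the optimal MISE

We now evaluate $M_n(f)$ for smooth circular densities and bound it for a rough one. Theorem 3 applies in both cases.

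**Theorem 5.** *Let $d=1$.*

*(a) Assume that $f$ is not uniform and that $f'$ is absolutely continuous on the circle with $f''\in L^2$. Let $r$ be the largest integer such that $f$ has period $1/r$. Then*

$$M_n(f)=\frac54\Big(\frac9{125}\Big)^{2/5}\|f''\|^{2/5}\,(rn)^{-4/5}(1+o(1)).$$

*(b) Let $0<\alpha<1$ and $m_j=2^{j!}$. Let $f(x)=1+c\sum_{j\ge1}m_j^{-\alpha}\cos(2\pi m_jx)$, where $c>0$ and $c\sum_j m_j^{-\alpha}\le1/2$. Then $M_n(f)\le n^{-2/3+o(1)}$. On the other hand, there is $c'>0$ such that, for infinitely many $n$, every estimator with Fourier coefficients $w_{|k|}\hat\theta_k$, where $w_0\ge w_1\ge\cdots$ are nonrandom, has MISE at least $c'n^{-2\alpha/(2\alpha+1)}$.*

The constant in (a) is that of Epanechnikov (1969), and it is attained by his kernel repeated $r$ times around the circle. By Theorem 1, no data-dependent nonnegative kernel improves on it.

The density in (b) is Hölder continuous of order $\alpha$. It shows that $\hat f_{\hat\delta}$ can beat the best kernel with monotone Fourier transform by a power of $n$ along a subsequence. Hence Theorem 3 does not follow from oracle inequalities for such kernels.

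## 6 Conclusions

For a bounded nonuniform density, $M_n(f)$ is the first-order limit of what nonnegative kernels can achieve. Under a logarithmic continuity condition it is attained by a kernel selected from the data. Asymptotically, the choices of bandwidth, kernel shape and construction can therefore all be left to the sample.

The results do not compare nonnegative kernels with higher-order kernels, which converge faster for very smooth densities. We have not settled the boundary cases $\log N_n\asymp n^{1/5}$ and $b=2$, nor optimised the exponents in the remainder terms. The criterion (4) is not convex, and we make no claim about its computational cost or its behaviour in small samples.

## 7 Proofs

We write $A\lesssim B$ if $A\le CB$ for large $n$, with $C$ depending only on $f$ and $d$. Until the end of the proof of Theorem 3, $f$ is bounded and $k_0\ne0$ is a fixed frequency with $\theta_{k_0}\neq0$. Put $\ell=\log n$, $M=M_n(f,N)$, $D=nM$, and

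$$B(\delta)=\sum_k|1-\phi_k|^2|\theta_k|^2,\qquad R(\delta)=B(\delta)+\|\delta\|^2/n .$$

By (2), $0\le R(\delta)-\mathrm{MISE}(\delta)\le\|f\|^2/n$. The coefficients of $\delta^o$ are denoted by $\phi^o_k$.

Let $z_k=\hat\theta_k-\theta_k$, $\zeta_k=z_k\bar\theta_k$, and

$$u_k=\frac1{n(n-1)}\sum_{i\ne j}(e_k(X_i)-\theta_k)\overline{(e_k(X_j)-\theta_k)} .$$

Direct expansion gives

$$t_k=|\theta_k|^2+2\operatorname{Re}\zeta_k+u_k,\qquad|z_k|^2=\frac{n-1}n\,u_k+\frac{1-|\theta_k|^2-2\operatorname{Re}\zeta_k}{n}.\tag{8}$$

The last numerator lies in $[0,4]$.

Part (a) of the first lemma uses a sumset argument that goes back to Halász (1977).

**Lemma 1.** *(a) For every kernel and every $0<v\le1/2$, $\#\{k\ne0:|1-\phi_k|\le v\}\le12\sqrt v\,\|\delta\|^2$.*

*(b) $R(\delta)\gtrsim n^{-4/5}$ uniformly over all kernels. Moreover, $n^{1/5}\lesssim D\lesssim n$, and $R(\delta^o)\le2M$ for large $n$.*

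*(c) $\|\delta^o\|_\infty\le6n\|f\|^2$.*

*Proof.* (a) The function $k\mapsto(1-\operatorname{Re}\phi_k)^{1/2}=2^{-1/2}\|1-e_k\|_{L^2(\delta)}$ is subadditive. Let $E=\{k:|1-\phi_k|\le v\}$ and $j=\lfloor(2v)^{-1/2}\rfloor$. On the $j$-fold sumset $E+\dots+E$ we have $\operatorname{Re}\phi_k\ge1/2$, so this sumset has at most $4\|\delta\|^2$ elements. It has at least $j(|E|-1)$ elements, because $|E_1+E_2|\ge|E_1|+|E_2|-1$ for finite nonempty subsets of $\mathbb Z^d$. Since $j\ge(8v)^{-1/2}$, (a) follows.

(b) Let $v=R(\delta)^{1/2}/|\theta_{k_0}|$, so that $|1-\phi_{k_0}|\le v$. Either $v>1/2$, or (a) gives $1\le12\sqrt v\,nR(\delta)$. In both cases $R(\delta)\gtrsim n^{-4/5}$. The other claims follow from $R-\mathrm{MISE}=O(1/n)$ and $M\le\mathrm{MISE}(1)\le\|f\|^2$.

(c) Let $\Lambda=6n\|f\|^2$, and suppose that $h=(\delta^o-\Lambda)_+$ has integral $\mu>0$. The kernel $\delta^o-h+\mu$ belongs to $\mathcal K_N$. By (2) and Young's inequality, the derivative of the MISE at $\delta^o$ in the direction $\mu-h$ is at most $2\mu(1-\Lambda)/n+8\mu\|f\|^2$. This is negative because $\|f\|\ge1$, which contradicts optimality. ∎

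We next record two concentration bounds. For a bounded real function $W$ on $\mathbb T^d$ with Fourier series $\sum w_ke_k$, let

$$L(W)=\frac1n\sum_iW(X_i)-\int Wf,\qquad U(W)=\frac1{n(n-1)}\sum_{i\ne j}\widetilde W(X_i,X_j),$$

where $\widetilde W$ is $W(x-y)$ centred with respect to $f$ in each variable. If $W$ is the sum of an absolutely convergent Fourier series, then $L(W)=\sum w_kz_k$ and $U(W)=\sum w_ku_k$.

**Lemma 2.** *Let $1\le s\le\sqrt n$, and let $S\subset\mathbb Z^d$ be finite and symmetric. Each of the following holds with probability at least $1-Ce^{-s}$:*

$$|L(W)|\lesssim\|W\|\sqrt{s/n}+\|W\|_\infty s/n,\tag{9}$$

$$n|U(W)|\lesssim\|W\|\sqrt s+s\sup_k|w_k|+\|W\|_\infty s^2/n,\tag{10}$$

$$\sum_{k\in S}|z_k|^2\lesssim(|S|+s)/n.\tag{11}$$

*Proof.* The bound (9) is Bernstein's inequality.

For (10) we use the inequality of Giné, Latała, and Zinn (2000); see also Houdré and Reynaud-Bouret (2003, Theorem 3.4). It states that there is a universal $K$ such that, if $h$ is bounded, symmetric and centred in each variable, then with probability at least $1-Ke^{-s}$

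$$\Big|\sum_{i\ne j}h(X_i,X_j)\Big|\le K\Big\{n(s\,\mathrm Eh^2)^{1/2}+ns\|h\|_{\rm op}+\big(ns^3\sup_y\mathrm Eh(X_1,y)^2\big)^{1/2}+s^2\|h\|_\infty\Big\}.$$

Here $\|h\|_{\rm op}$ is the norm of the associated integral operator on $L^2(f)$.

Replacing $W$ by its even part leaves $U(W)$ unchanged and increases none of the norms in (10). For $h=\widetilde W$, both second moments above are $\lesssim\|W\|^2$. Also $\|h\|_\infty\le4\|W\|_\infty$, and $\|h\|_{\rm op}\le\|f\|_\infty\sup|w_k|$ by Parseval's identity. Since $s^2\le n$, we obtain (10).

Finally, (11) follows from (8) and (10) with $W=\sum_{k\in S}e_k$. ∎

**Lemma 3.** *Let $n^{-1/10}\le\beta\le1$, $\varepsilon=\beta^{1/10}$, $T=\{k:n|\theta_k|^2>1/\beta\}$, and $g=f-\sum_{k\in T}\bar\theta_ke_k$. Then $\|g\|^2\lesssim M/\beta$. With probability at least $1-Cn^{-6}$ we have $\sum_T|z_k|^2\lesssim\varepsilon^2M$ and, simultaneously for all kernels with $\|\delta\|\le n$,*

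$$\sum_{k\in T}|1-\phi_k||\zeta_k|\lesssim\varepsilon\{M+\mathrm{ISE}(\delta)\},\qquad B(\delta)\lesssim\mathrm{ISE}(\delta)+M/\beta,\tag{12}$$

$$\Big|\sum_{k\notin T}\phi_k\zeta_k\Big|\lesssim\varepsilon M,\qquad\Big|\sum_k\phi_k\bar\phi^o_ku_k\Big|\lesssim\varepsilon M.\tag{13}$$

*Proof.* Since $\max(|\phi_k^o|,|1-\phi_k^o|)\ge1/2$,

$$\|g\|^2\le\beta^{-1}\sum_k\min(|\theta_k|^2,1/n)\le4R(\delta^o)/\beta\lesssim M/\beta .$$

At most $n\beta B(\delta^o)/v^2$ elements of $T$ have $|1-\phi^o_k|>v$. Lemma 1(a) with $v=\beta^{2/5}/2$ bounds the number of the others, and we get

$$|T|\lesssim1+\beta^{1/5}D\lesssim\varepsilon^2D.$$

Hence (11) with $s=20\ell$ gives $\sum_T|z_k|^2\lesssim\varepsilon^2M$.

From $|1-\phi_k||\theta_k|\le|\phi_k\hat\theta_k-\theta_k|+|z_k|$ we then obtain $\sum_T|1-\phi_k|^2|\theta_k|^2\lesssim\mathrm{ISE}(\delta)+M$. The Cauchy-Schwarz inequality and the bound on $\|g\|$ yield (12).

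We turn to (13), whose two sums are the averages $\int\delta H_1$ and $\int\delta H_2$ of

$$H_1(t)=L\big(g(\cdot+t)\big),\qquad H_2(t)=U\big(\delta^o(\cdot+t)\big).$$

The function $f-\delta^o*f$ is bounded by $\|f\|_\infty$. Its difference from $g$ has Fourier coefficients of modulus $|\phi^o_k\theta_k|$ off $T$ and $|(1-\phi^o_k)\theta_k|$ on $T$. Therefore

$$\|g\|_\infty\le\|f\|_\infty+\|\delta^o\|\|g\|+\{|T|B(\delta^o)\}^{1/2}\lesssim1+M\sqrt{n/\beta}.$$

Together with Lemma 1(c), this shows that $|H_1|+|H_2|\lesssim n$ for every sample.

Now apply (9) and (10) with $s=20\ell$. For each fixed $t$, outside an event of probability $Cn^{-20}$,

$$|H_1(t)|+|H_2(t)|\lesssim M\ell/\sqrt{\beta D}\lesssim\varepsilon M .$$

By Fubini's theorem and Markov's inequality, with probability at least $1-Cn^{-6}$ the set of $t$ where this bound fails has measure at most $n^{-14}$. Any probability density with $\|\delta\|\le n$ gives that set mass at most $n^{-6}$. Thus

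$$\int\delta\,(|H_1|+|H_2|)\lesssim\varepsilon M+n^{-5}\lesssim\varepsilon M.\qquad∎$$

**Proof of Theorem 1:** We work on the event of Lemma 3 with $\beta=n^{-1/10}$, so that $\varepsilon=n^{-1/100}$. Let $\delta\in\mathcal K_N$ with $\|\delta\|\le n$, and put

$$I(\delta)=\langle\hat f_\delta-f,\hat f_{\delta^o}-f\rangle .$$

Let $\bar I(\delta)$ be its expectation for fixed $\delta$. Differentiating the MISE along the segment from $\delta^o$ to $\delta$ gives $\bar I(\delta)\ge M$, with equality at $\delta^o$. By Parseval's identity,

$$I(\delta)-\bar I(\delta)=\sum_k\phi_k\bar\phi^o_k(|z_k|^2-\mathrm E|z_k|^2)+\sum_k\phi_k(\bar\phi^o_k-1)\zeta_k+\sum_k(\phi_k-1)\bar\phi^o_k\bar\zeta_k .$$

By (8), (13) and $|\zeta_k|\le2|\theta_k|$, the first sum is $O(\varepsilon M+\sqrt D/n)=O(\varepsilon M)$.

In the other two sums, the terms with $k\in T$ contribute $O(\varepsilon\{M+\mathrm{ISE}(\delta)\})$. This follows from (12), from $B(\delta^o)\le M$, and from the bound on $\sum_T|z_k|^2$.

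The terms with $k\notin T$ contribute $O(\varepsilon M)$ by (13). Indeed, each of $\phi$, $\phi^o$, $\phi\bar\phi^o$ and $\bar\phi\phi^o$ is the coefficient sequence of a kernel of norm at most $n$. Hence

$$|I(\delta)-\bar I(\delta)|\lesssim\varepsilon\{M+\mathrm{ISE}(\delta)\}.$$

Taking $\delta=\delta^o$ gives $\mathrm{ISE}(\delta^o)=(1+O(\varepsilon))M$. Inequality (3) then follows from the identity

$$\mathrm{ISE}(\delta)=\|\hat f_\delta-\hat f_{\delta^o}\|^2+2I(\delta)-\mathrm{ISE}(\delta^o).$$

If $\|\delta\|>n$, nonnegativity gives $\|\hat f_\delta\|^2\ge\|\delta\|^2/n>n$. Since $M$ and $\mathrm{ISE}(\delta^o)$ are bounded, (3) follows in this case from the triangle inequality. The Borel-Cantelli lemma gives the last assertion. ∎

The next lemma shows that the large Fourier coefficients of a kernel have a short description. Its first step adapts the lemma of Chang (2002), in a relative form as in Sanders (2008) and with an entropy proof in the spirit of Impagliazzo, Moore, and Russell (2014). Its second step is Maurey's sampling argument (Pisier, 1981).

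**Lemma 4.** *Assume (5). For $2\le A\le n^2$ let $R_A=An^{-4/5}$. For large $n$, the set $\{\delta\in\mathcal K_N:R(\delta)\le R_A\}$ can be partitioned into at most $\exp(C\gamma^5n^{1/5}\log A)$ cells, each with a finite symmetric set $\Gamma\subset\mathbb Z^d$, such that:*

*(i) every kernel in the cell has $|\phi_k|\le\gamma$ off $\Gamma$;*

*(ii) the coefficients of any two kernels in the cell differ by at most $3\gamma^3$ on $\Gamma$.*

*Proof.* Note that (5) implies $\gamma\ge n^{-1/75}$. Fix a kernel $\delta$ in the set.

*Step 1: locating the large coefficients.* Put

$$J=\max\big\{1,\lfloor\tfrac12(\gamma|\theta_{k_0}|)^{1/2}R_A^{-1/4}\rfloor\big\},\qquad G=\{x:\operatorname{dist}(k_0\cdot x,\mathbb Z)\le1/(2J)\}.$$

If $J=1$ then $G=\mathbb T^d$. Otherwise $1-\cos(2\pi k_0\cdot x)\ge2/J^2$ off $G$, so that

$$\int_{G^c}\delta\le\tfrac12J^2|1-\phi_{k_0}|\le\tfrac12J^2R_A^{1/2}/|\theta_{k_0}|\le\gamma/8 .$$

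Let $\delta_G$ be $\delta$ conditioned on $G$. In both cases $\int|\delta_G-\delta|\le\gamma/4$ and $\|\delta_G\|^2\le2nR_A$.

Let $P=\{jk_0:|j|<J\}$. Choose a maximal subset $\{k_1,\dots,k_r\}$ of $\{k:|\phi_k|>\gamma\}$ such that no nontrivial combination $\sum\sigma_ik_i$, with $\sigma_i\in\{-1,0,1\}$, lies in $P$. By maximality, $\{k:|\phi_k|>\gamma\}$ is contained in

$$\Gamma=P+\Big\{\sum_{i=1}^r\sigma_ik_i:\sigma_i\in\{-1,0,1\}\Big\}.$$

To bound $r$, choose $|\omega_i|=1$ so that $p_i=\operatorname{Re}(\omega_ie_{k_i})$ satisfies $\int p_i\delta_G\ge\gamma/2$, and set

$$\Pi=\Big(\sum_{|j|<J}(1-|j|/J)e_{jk_0}\Big)\prod_{i=1}^r\Big(1+\frac\gamma4p_i\Big).$$

The first factor is a Fejér kernel. It is nonnegative, and at least $4J/\pi^2$ on $G$. The choice of the $k_i$ gives $\int\Pi=1$. Using $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, and then Jensen's inequality twice, we obtain

$$\log\frac{4J}{\pi^2}+\frac{r\gamma^2}{16}\le\int\delta_G\log\Pi\le\int\delta_G\log\delta_G\le\log(2nR_A).$$

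Since $J\gtrsim\gamma^{1/2}R_A^{-1/4}$ and $nR_A^{5/4}=A^{5/4}$, it follows that

$$r\lesssim\gamma^{-2}\log(A/\gamma)\lesssim\min(\gamma^{-3}\log A,\ \gamma^{-2}\ell).$$

Taking $t=k/(2|k|^2)$ in the definition of $V(\delta)$ gives $|\phi_k|\le N/(4|k|)$. Thus $|k_i|\le N/\gamma$ for $1\le i\le r$.

*Step 2: approximating them.* We have $\log|\Gamma|\le\log(2J3^r)\lesssim\gamma^{-2}\ell$. Apply Hoeffding's inequality to a sample of size $q=\lceil C\gamma^{-8}\ell\rceil$ from $\delta$. It shows that there are points $y_1,\dots,y_q$ with

$$\Big|\phi_k-\frac1q\sum_{j=1}^qe_k(y_j)\Big|\le\gamma^3\quad\text{for all }k\in\Gamma .$$

Label $\delta$ by $(k_1,\dots,k_r)$ and by the numbers $k_i\cdot y_j$ modulo one, for $0\le i\le r$ and $1\le j\le q$, rounded down to multiples of $n^{-2}$. The cells are the sets of kernels with a common label.

Two kernels in a cell have the same $\Gamma$. On it their coefficients differ by at most $2\gamma^3+2\pi(J+r)n^{-2}\le3\gamma^3$. By (5), the logarithm of the number of labels is

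$$\lesssim\gamma^{-3}(\log A)(\log N+\ell)+\gamma^{-10}\ell^3\lesssim\gamma^5n^{1/5}\log A.\qquad∎$$

**Proof of Theorem 2:** We use Lemma 3 with $\beta=\sqrt\gamma$, so that $\varepsilon=\gamma^{1/20}$. Write $a_k=a_k(\delta)$. We first show that, with probability at least $1-n^{-6}$, all $\delta\in\mathcal K_N$ with $\|\delta\|\le n$ satisfy

$$\Big|\sum_ka_ku_k\Big|+\Big|\sum_{k\notin T}a_k\zeta_k\Big|\lesssim\gamma R(\delta).\tag{14}$$

By Lemma 1(b), for each such $\delta$ there is a power of two $A\in[2,n^2]$ with $R(\delta)\le R_A\lesssim R(\delta)$. For each $A$ and each nonempty cell of Lemma 4, fix a member $\delta^\sharp$ and put

$$a_k^\sharp=a_k(\delta^\sharp),\qquad S=\{k\in\Gamma:|\phi^\sharp_k|>\gamma/2\}.$$

The sequence $a^\sharp$ is real and even, and

$$M\le R_A,\qquad|S|\le4nR_A/\gamma^2,\qquad\sum|a_k^\sharp|^2\le nR_A,\qquad\sum|a^\sharp_k|\le nR_A/\gamma .$$

Apply Lemma 2 with $s=C'\gamma^5n^{1/5}\log A$, where $C'$ is large. Note that $\ell^3\le s\le\sqrt n$, $s\lesssim\gamma^5nR_A$ and $s/\sqrt n\le\gamma^5$. We get

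$$\sum_S|z_k|^2\lesssim R_A/\gamma^2,\qquad\Big|\sum_ka^\sharp_ku_k\Big|\lesssim\sqrt{\frac{R_As}n}+\frac sn+\frac{R_As^2}{\gamma n}\lesssim\gamma R_A,$$

and

$$\Big|\sum_{k\notin T}a_k^\sharp\zeta_k\Big|\lesssim\|g\|\Big(\sqrt{\frac sn}+\frac sn\sqrt{nR_A}\Big)\lesssim\gamma R_A .$$

A union bound makes these inequalities hold for all cells and all $A$, with probability at least $1-n^{-6}$.

The map $\phi_k\mapsto a_k$ has Lipschitz constant at most 3. Hence, for any $\delta$ in the cell, $a$ and $a^\sharp$ vanish off $S$ and differ by at most $9\gamma^3$ on $S$. By (8), $|u_k|\le2|z_k|^2+8/n$. Replacing $a^\sharp$ by $a$ therefore changes the two sums in (14) by

$$\lesssim\gamma^3\Big\{\sum_S|z_k|^2+\frac{|S|}n+\|g\|\Big(\sum_S|z_k|^2\Big)^{1/2}\Big\}\lesssim\gamma R_A .$$

This proves (14).

Now let $Z=\|f\|^2+2\sum_T\zeta_k$, which does not depend on $\delta$. By (8) and Parseval's identity,

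$$\begin{aligned}\tfrac12\{\mathrm{CV}_\gamma(\delta)+Z-\mathrm{ISE}(\delta)\}={}&\sum_k(\operatorname{Re}\phi_k-a_k)|\theta_k|^2-\sum_ka_ku_k\\&+\sum_{k\in T}(1+\phi_k-2a_k)\zeta_k+\sum_{k\notin T}(\phi_k-2a_k)\zeta_k .\end{aligned}$$

We have $a_k=\operatorname{Re}\phi_k$ unless $|\phi_k|<2\gamma$. Consequently

$$|\operatorname{Re}\phi_k-a_k|\lesssim\gamma|1-\phi_k|^2\qquad\text{and}\qquad|1+\phi_k-2a_k|\lesssim|1-\phi_k|.$$

From (12), (13) and (14), and since $\gamma/\beta\le\varepsilon$, we conclude that

$$|\mathrm{CV}_\gamma(\delta)+Z-\mathrm{ISE}(\delta)|\lesssim\varepsilon\{M+\mathrm{ISE}(\delta)\}+\gamma R(\delta)\lesssim\varepsilon\{M+\mathrm{ISE}(\delta)\}+\gamma\|\delta\|^2/n .$$

For large $n$ the penalty in (4) dominates the last term, and $\delta^o$ is one of the candidates. Comparing the criterion at $\hat\delta$ and at $\delta^o$ gives

$$(1-C\varepsilon)\,\mathrm{ISE}(\hat\delta)\le(1+C\varepsilon)\,\mathrm{ISE}(\delta^o)+C\varepsilon M+2\sqrt\gamma\,\|\delta^o\|^2/n+1/n .$$

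Theorem 1 and Lemma 1(b) now give (6).

The almost sure limits follow from (3), (6) and the Borel-Cantelli lemma. Finally, $\mathrm{ISE}(\hat\delta)\le(n+\|f\|)^2$ for every sample. The exceptional events therefore contribute $O(n^{-2})=o(M)$ to the expectation. ∎

**Proof of Theorem 3:** The stated sequences satisfy (5). Let $\kappa$ be the uniform density on the cube centred at zero with side $2\sqrt d/N_n$. For every kernel $\delta$ we have $V(\delta*\kappa)\le V(\kappa)\le N_n$ and

$$\hat f_{\delta*\kappa}-f=\kappa*(\hat f_\delta-f)+(\kappa*f-f).$$

By Minkowski's inequality and (7),

$$M_n(f)^{1/2}\le M_n(f,N_n)^{1/2}\le M_n(f)^{1/2}+O\big((\log N_n)^{-b}\big).$$

The last term is $o(n^{-2/5})$ because $b>2$. Lemma 1(b) gives $M_n(f,N_n)/M_n(f)\to1$. The result follows from Theorem 2 and from Theorem 1 with $N=\infty$. ∎

**Proof of Theorem 4:** The densities and kernels below depend only on the first coordinate, which we call $x$. Put

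$$\lambda_n=\min(\log N_n,\ n^{1/(2b+1)}),$$

so that $\limsup n^{-1/5}\lambda_n=\infty$ and $\lambda_n/n\to0$. For a sequence $n_1<n_2<\cdots$ define

$$H_j=\lceil\exp(\lambda_{n_j}/2)\rceil,\qquad\eta_j^2=\lambda_{n_j}/(8n_j),\qquad J_j=\lceil n_j^{1/5}\rceil,$$

with $H_0=n_0=1$ and $\eta_0=1/2$. We can choose the $n_j$ inductively so that

$$H_j\ge16,\qquad 4H_{j-1}\le2J_j<H_j,\qquad2\pi(J_j+2jH_j)\le N_{n_j},$$

$$\eta_j\le\min(\eta_{j-1}/2,\ 1/n_{j-1}),\qquad\eta_j^2\,n_j^{4/5}\ge j^4(j+H_{j-1}^4).$$

For integers $m_j\in(H_j,2H_j]$ consider

$$f(x)=1+\sum_{j\ge1}\eta_j\cos(2\pi m_jx).$$

This is a continuous nonuniform density with values in $[1/2,3/2]$.

It satisfies (7). Indeed, $\|f(\cdot+t)-f\|\lesssim\sum_j\eta_j\min(1,H_j|t|)$, and the terms with $H_j\le|t|^{-1/2}$ sum to $O(|t|^{1/2})$. The remaining $\eta_j$ sum to at most twice the first of them, and $\eta_j\le\lambda_{n_j}^{-b}\lesssim(\log H_j)^{-b}$.

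We next bound the optimal MISE. Let $\kappa_J$ be the Fejér-Korovkin kernel of degree $J$ (see Butzer and Nessel, 1971). It is an even, nonnegative trigonometric polynomial with integral one and first coefficient $\cos(\pi/(J+2))$. By the subadditivity used in Lemma 1, its $k$th coefficient is $1-O(k^2/J^2)$. Take

$$\delta(x)=\kappa_{J_j}(x)\,\kappa_j(m_jx).$$

Since $m_j>2J_j$, the coefficient of $\delta$ at $k+lm_j$, for $|k|\le J_j$ and $|l|\le j$, is the product of the corresponding coefficients of the factors. So $\delta$ is a kernel with $\|\delta\|^2\lesssim jJ_j$. Bernstein's inequality for trigonometric polynomials gives $V(\delta)\le2\pi(J_j+jm_j)\le N_{n_j}$.

Adding the variance and the squared biases at the frequencies $m_i$ with $i<j$, $i=j$ and $i>j$, we find

$$M_{n_j}(f,N_{n_j})\lesssim\frac{jJ_j}{n_j}+\frac{H_{j-1}^4}{J_j^4}+\frac{\eta_j^2}{j^4}+\frac1{n_j^2}\lesssim\frac{\eta_j^2}{j^4}.\tag{15}$$

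Finally, let the $m_j$ be independent and uniform on their ranges. Given all of them except $m_j$, there are $H_j$ possible densities, at mutual $L^2$ distance $\eta_j$. Each has $\chi^2$ divergence at most $\eta_j^2$ from the density obtained by deleting the $j$th term. Thus the mutual information between $m_j$ and a sample of size $n_j$ is at most $n_j\eta_j^2\le\frac14\log H_j$.

By Fano's inequality, any rule for identifying $m_j$ errs with probability at least $1-\frac14-\log2/\log H_j\ge\frac12$. Hence

$$p_j(f)=\mathrm P_f\big(\|\tilde f_{n_j}-f\|^2\ge\eta_j^2/4\big)$$

has mean at least $1/2$ over the random choice of $f$. By Fatou's lemma applied to $1-p_j$, some $f$ has $\limsup_jp_j(f)\ge1/2$. Together with (15), this proves the theorem. ∎

**Proof of Theorem 5:** We use the formula

$$\mathrm{MISE}(\delta)=\sum_k\big\{|1-\phi_k|^2|\theta_k|^2+n^{-1}|\phi_k|^2(1-|\theta_k|^2)\big\}.\tag{16}$$

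(a) Write $f(x)=f_1(rx)$. For any kernel, $(\phi_{rk})_k$ is the coefficient sequence of a kernel $\delta_1$. By (16), the MISE of $\delta$ for $f$ is at least that of $\delta_1$ for $f_1$, with equality when $\delta(x)=\delta_1(rx)$. Thus $M_n(f)=M_n(f_1)$. Since $\|f_1''\|=\|f''\|/r^2$, we may assume that $r=1$.

The upper bound is the usual expansion for the Epanechnikov kernel with its optimal bandwidth (Tenreiro, 2026, Theorem 2).

For the lower bound, $B(\delta^o)\to0$ gives $\phi^o_k\to1$ whenever $\theta_k\ne0$. These $k$ generate $\mathbb Z$, so $\phi_1^o\to1$ by subadditivity. Hence $\delta^o$ gives mass $1-o(1)$ to $[-h_n,h_n]$ for some $h_n\to0$. Put $\sigma^2=\int_{-h_n}^{h_n}x^2\delta^o(x)dx$. For each fixed $k$,

$$1-\operatorname{Re}\phi_k^o\ge(1-o(1))\,2\pi^2k^2\sigma^2 .$$

Fatou's lemma then gives $B(\delta^o)\ge(1-o(1))\sigma^4\|f''\|^2/4$.

Every density $K$ on the line satisfies $\int K^2\,(\int x^2K)^{1/2}\ge3/(5\sqrt5)$ (Epanechnikov, 1969). Applying this to $\delta^o$ conditioned on $[-h_n,h_n]$, we obtain

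$$R(\delta^o)\ge(1-o(1))\Big\{\frac3{5\sqrt5\,n\sigma}+\frac{\sigma^4\|f''\|^2}4\Big\}.$$

Minimising over $\sigma$ and using $R-\mathrm{MISE}=O(1/n)$ completes the proof of (a).

(b) Choose $j$ with $m_j\le n^{1/\alpha}<m_{j+1}$, so that $m_{j-1}=m_j^{1/j}=n^{o(1)}$. Let $h=n^{-1/6}$, and let $\delta$ be uniform on the symmetric set

$$E=\{x:\operatorname{dist}(x,\mathbb Z)\le h/m_{j-1},\ \operatorname{dist}(m_jx,\mathbb Z)\le h\}.$$

By averaging, some rectangle in $\mathbb T^2$ with sides $h/m_{j-1}$ and $h$ has a preimage of measure at least $h^2/m_{j-1}$ under $x\mapsto(x,m_jx)$. A translate of that preimage lies in $E$, so $\|\delta\|^2\le m_{j-1}/h^2$. Moreover, $|1-\phi_{m_i}|\lesssim h^2$ for $i\le j$. By (16),

$$M_n(f)\lesssim h^4+n^{-2}+m_{j-1}/(nh^2)=n^{-2/3+o(1)}.$$

For the last claim take $n=\lceil m_j^{1+2\alpha}\rceil$, and use (16) with $w_{|k|}$ in place of $\phi_k$. If $w_{m_j}\le1/2$, the squared bias is $\gtrsim m_j^{-2\alpha}$. Otherwise the variance is $\gtrsim m_j/n$. Both quantities are of order $n^{-2\alpha/(2\alpha+1)}$. ∎
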